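\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\rpert}{\widetilde{r}}
\newcommand{\gbar}{\overline{\gamma}}
\newcommand{\infnorm}[1]{\Vert #1\Vert_{\infty}}
\newcommand{\spannorm}[1]{\Vert #1\Vert_{\textnormal{span}}}

\title{A Short Proof of the Span-Based Sample Complexity\\ for Average Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
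\maketitle

\begin{abstract}
Zurek and Chen proved that $\widetilde{O}(SAH/\varepsilon^2)$ samples from a generative model suffice to learn an $\varepsilon$-optimal policy in a weakly communicating average-reward Markov decision process (MDP) with $S$ states, $A$ actions and optimal bias span $H$. We give a self-contained proof of their theorem in about two pages. It applies to their algorithm unchanged and yields the sharp logarithmic factor $\log(SA/\delta)$ of their later work.

The proof has two main steps. First, the Chernoff bound for a fixed vector holds without loss for the empirical optimal value function, because the centered value functions obtained by varying one transition row are totally ordered. Second, an exponential change of variable turns this bound into a linear Bellman inequality for the true MDP. The argument uses no variance, no Bernstein inequality, no absorbing MDP and no covering net.
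\end{abstract}

\section{Introduction}

In average-reward reinforcement learning (RL), a policy for a Markov decision process (MDP) is judged by the reward it earns per step in the long run. A basic statistical question is how many transitions must be drawn from a generative model \cite{KS98} to find a policy that is within $\varepsilon$ of the best. For weakly communicating MDPs with $S$ states and $A$ actions, Zurek and Chen \cite[Theorem 2]{ZC23} showed that
\[
\widetilde{O}\left(SA\frac{H}{\varepsilon^2}\right)
\]
samples are enough, where $H$ bounds the span of the optimal bias function. This matches the lower bounds of \cite{JS21,WWY22} up to logarithmic factors. They deduced it from the bound $\widetilde{O}\big(SA\frac{H}{(1-\gamma)^2\varepsilon^2}\big)$ for $\gamma$-discounted MDPs \cite[Theorem 1]{ZC23}.

Their algorithm plans in the empirical MDP, and its analysis meets two difficulties. The first is \emph{dependence}: the empirical value function is computed from the same samples over which it is averaged. The second is the \emph{power of $H$}: Hoeffding's inequality leads to $H^2$, and the existing analyses of this algorithm recover the lost factor through Bernstein's inequality and bounds on accumulated variances.

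We resolve each difficulty in a few lines and obtain both theorems of \cite{ZC23} at full strength (Theorems~\ref{thm:disc} and~\ref{thm:avg}). The bounds are known, and our contribution is the proof. It relies only on Markov's inequality and the textbook facts about MDPs listed in Section~\ref{sec:setup}.

\subsection{Related Work}

\subsubsection*{Average-reward MDPs}

The reduction to a discounted MDP was introduced by Jin and Sidford \cite{JS21} and made span-based by Wang, Wang and Yang \cite{WWY22}. Table~\ref{tab} compares proofs that this reduction, followed by empirical planning, attains the optimal rate. The rate has also been reached without knowledge of $H$ \cite{ZC25} and by model-free algorithms \cite{ZC26b,MF26}. We do not consider these variants.

\begin{table}[H]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{0.37\textwidth}|p{0.37\textwidth}|}
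\hline
Proof & Treatment of dependence & Source of the linear power of $H$ \\ \hline\hline
\cite{ZC23} & Absorbing MDPs, a net and random tie-breaking, imported from \cite{LWCC20} & Bernstein-type bounds of \cite{LWCC20} and a multistep variance Bellman equation \\ \hline
\cite{ZC24} & Absorbing MDPs and a net & Bernstein-type bounds and variance estimates \\ \hline
\cite{ZC26} & Absorbing MDPs and a monotone scalar residual, bracketed at two endpoints & Two Bernstein-type bounds, with empirical and true variances \\ \hline\hline
This paper & One comparison of Bellman equations, then Markov's inequality & The substitution $u=e^w-1$ \\ \hline
\end{tabular}
\caption{\textbf{Ingredients of proofs} of the $\widetilde{O}(SAH/\varepsilon^2)$ bound for empirical planning.}
\label{tab}
\end{table}

The closest work, and the simplest earlier proof known to us, is the Bellman residual bracketing analysis of Zurek and Chen \cite{ZC26}. They obtain the rate $O(SAH\varepsilon^{-2}\log(SA/\delta))$ \cite[Theorem 4.2]{ZC26}, together with a matching lower bound and a diameter-based result that we do not reprove. The idea that monotonicity can replace a covering net is theirs, and our Lemmas~\ref{lem:order} and~\ref{lem:chernoff} are a stripped-down form of it.

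Our proof is simpler in two respects. First, \cite{ZC26} builds absorbing MDPs, attaches a scalar residual to them, and controls the deviation through its values at two endpoints. We compare the possible empirical MDPs directly with one another, and need none of these objects. Second, \cite{ZC26} works from two Bernstein-type inequalities, one involving the empirical variance of the true value function and the other the true variance of the empirical value function. These variances must then be controlled. We use one exponential-moment inequality for one vector, and the stage of bounding variances disappears.

\subsubsection*{Discounted MDPs}

Azar, Munos and Kappen \cite{AMK13} obtained the optimal dependence on $\frac{1}{1-\gamma}$ by combining Bernstein's inequality with a Bellman equation for the variance. Agarwal, Kakade and Yang \cite{AKY20} introduced absorbing MDPs. We keep their insight that the samples at one state affect the value function through a single scalar. Li, Wei, Chi and Chen \cite{LWCC20} reached the full range of accuracies by perturbing the rewards, and their analysis is the main external input to \cite{ZC23}. Our argument does not use their result and recovers its sample complexity as a special case.

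\subsection{Our Approach}

For a fixed vector $V$, a fixed $\lambda\in\R$, and the empirical distribution $\widehat{p}$ of $n$ draws from $p$, Chernoff's bound says that
\[
\lambda\,\widehat{p}V\le \frac{\log(1/\delta)}{n}+\log\big(p\,e^{\lambda V}\big)
\]
with probability at least $1-\delta$. Bernstein's inequality comes from bounding the last term by means of a variance. We leave that term as it is. We show that the same inequality holds for the empirical optimal value function, insert it into the empirical Bellman equation, and exponentiate.

Several ingredients have precedents elsewhere. Applying an exponential Markov inequality to one extreme member of a monotone family is a standard device for monotone estimating equations; see Catoni \cite{Cat12}. Exponentiating a Bellman equation is classical in risk-sensitive control \cite{HM72,FYCW21}. Working with one fixed $\lambda$, not tuned to each row's variance, is in the spirit of Lee and Oh \cite{LO25} in online RL. The final step, in which the error is bounded by a small multiple of itself, follows \cite{ZC23}.

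\section{Problem Setup}
\label{sec:setup}

An MDP consists of finite sets $\S$ and $\A$ of sizes $S$ and $A$, a known reward $r:\S\times\A\to[0,1]$, and an unknown kernel $P$. Its rows $P_{sa}=P(\cdot\mid s,a)$ are treated as row vectors. The generative model returns independent draws from any requested row. Policies are stationary and may be randomized. For a policy $\pi$, the matrix $P_\pi$ and the vector $r_\pi$ are the averages of $P_{sa}$ and $r(s,a)$ over $a\sim\pi(\cdot\mid s)$. Inequalities, products, powers, exponentials and logarithms of column vectors are entrywise. We write $\one$ for the all-ones vector and $\spannorm{v}=\max_s v(s)-\min_s v(s)$. The facts in the next two paragraphs are standard \cite{Put94}.

For $\gamma\in(0,1)$, the discounted value of $\pi$ is $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. The matrix $(I-\gamma P_\pi)^{-1}=\sum_{t\ge0}\gamma^tP_\pi^t$ is nonnegative, with row sums $\frac{1}{1-\gamma}$. The Bellman operator
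\[
(\T V)(s)=\max_a\{r(s,a)+\gamma P_{sa}V\}
\]
is monotone and is a contraction in $\infnorm{\cdot}$. Its fixed point $V^\star$ satisfies $V^\star\ge V^\pi$ for all $\pi$, with equality for some policy $\pistar$. These facts hold for arbitrary real rewards. We suppress $\gamma$ in the notation.

The gain of $\pi$ is $\rho^\pi=P_\pi^\infty r_\pi$, where $P_\pi^\infty=\lim_{T\to\infty}\frac1T\sum_{t<T}P_\pi^t$ is a stochastic matrix with $P_\pi^\infty P_\pi=P_\pi^\infty$. As in \cite{ZC23}, the MDP is assumed to be weakly communicating. We use only the consequence that the optimal gain is a constant $\rho^\star$ which, together with the optimal bias $h^\star$, satisfies
\begin{equation}
\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{sa}h^\star\}\qquad\text{for all }s\in\S. \label{eq:acoe}
\end{equation}
Also as in \cite{ZC23}, $H\ge1$ denotes a known upper bound on $\spannorm{h^\star}$.

\section{Main Results}
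\label{sec:results}

The two algorithms below are those of \cite{ZC23}, with the same parameters. The first originates in \cite{LWCC20}.

\begin{algorithm}[H]
\caption{Empirical planning with perturbed rewards}\label{alg:disc}
\begin{algorithmic}[1]
\Require Number of samples $n$ per pair, accuracy $\varepsilon$, discount factor $\gamma$
\State For each $(s,a)$, draw $S^1_{sa},\dots,S^n_{sa}$ from $P_{sa}$ and let $\Phat_{sa}$ be their empirical distribution
\State Let $\xi=(1-\gamma)\varepsilon/6$ and $\rpert=r+Z$, with $Z(s,a)$ drawn independently from $\mathrm{Unif}(0,\xi)$
\State \Return any optimal policy $\pihat$ of the discounted MDP $(\Phat,\rpert,\gamma)$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Discounted MDPs]\label{thm:disc}
Let $0<\varepsilon\le H\le\frac{1}{1-\gamma}$ and $\delta\in(0,1)$. If
\[
n\ge 864\,\frac{H}{(1-\gamma)^2\varepsilon^2}\log\frac{2SA}{\delta},
\]
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:disc} satisfies $\infnorm{V^\star-V^{\pihat}}\le\varepsilon$.
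\end{thm}

The proof needs only that $Z$ is independent of the samples and has entries in $[0,\xi]$, so $Z=0$ is allowed. It uses weak communication only through the bound $\spannorm{V^\star}\le2H$. Taking $H=\frac{1}{1-\gamma}$ therefore gives the complexity $O\big(\frac{SA}{(1-\gamma)^3\varepsilon^2}\log\frac{2SA}{\delta}\big)$ for every discounted MDP and every $\varepsilon\le\frac{1}{1-\gamma}$, as in \cite[Theorem 4.1]{ZC26}.

\begin{algorithm}[H]
\caption{Reduction from average reward to discounted reward}\label{alg:avg}
\begin{algorithmic}[1]
\Require Number of samples $n$ per pair, accuracy $\varepsilon$, span bound $H$
\State \Return the output $\pihat$ of Algorithm~\ref{alg:disc} with $n$ samples per pair, accuracy $H$ and discount factor $\gbar=1-\frac{\varepsilon}{12H}$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Average-reward MDPs]\label{thm:avg}
Let $\varepsilon,\delta\in(0,1)$ and $C=864\cdot12^2$. If
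\[
n\ge C\,\frac{H}{\varepsilon^2}\log\frac{2SA}{\delta},
\]
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:avg} satisfies $\rho^\star-\rho^{\pihat}(s)\le\varepsilon$ for every state $s$.
\end{thm}

These statements contain Theorems 1 and 2 of \cite{ZC23}, whose logarithmic factors are $\log\frac{SA}{(1-\gamma)\delta\varepsilon}$ and $\log\frac{SA}{\delta\varepsilon}$. Indeed, if $A\ge2$ then each of these is at least $\log\frac{SA}{\delta}\ge\frac12\log\frac{2SA}{\delta}$. If $A=1$ then the only policy is optimal.

\section{Outline of Analysis}

From now on, $\Vhat$ denotes the optimal value function of $(\Phat,\rpert,\gamma)$. Lemma~\ref{lem:reduction} reduces Theorem~\ref{thm:avg} to Theorem~\ref{thm:disc}.

For the dependence, we freeze all rows of $\Phat$ but one. Each possible value $p$ of the remaining row gives a value function, which we center to have mean zero under $p$. Any two of these centered vectors are comparable entrywise (Lemma~\ref{lem:order}). Hence, among the outcomes that violate Chernoff's bound, there is an extreme one. Every violation is then a large deviation for that one vector, which does not depend on the row's samples (Lemma~\ref{lem:chernoff}).

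For the power of $H$, we combine Chernoff's bound with the empirical Bellman equation. Up to a small additive term, this gives $w\le g+\gamma\log(P_\pi e^w)$, where $w$ and $g$ are shifts of $\lambda\Vhat$ and $\lambda r_\pi$. Then $u=e^w-\one$ satisfies the linear Bellman inequality with reward $g$, up to the error $ug$ (Lemma~\ref{lem:compare}). Here $u$ has size $|\lambda|\spannorm{\Vhat}$, while $g$ has size only $|\lambda|$. So the error is of order $\lambda^2\spannorm{\Vhat}$, where Hoeffding's lemma would give $\lambda^2\spannorm{\Vhat}^2$.

A positive $\lambda$ bounds $\Vhat$ above by $V^{\pihat}$, and a negative $\lambda$ bounds it below by $V^\star$, up to these errors. The two bounds together control both $\spannorm{\Vhat}$ and the suboptimality of $\pihat$.

\section{Proofs}

\subsection{Technical Lemmas}

The first lemma is known (see \cite[Lemma 2]{WJLSJ20} and \cite{WWY22}). We include its proof.

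\begin{lem}\label{lem:reduction}
For every $\gamma\in(0,1)$ and every policy $\pi$,
\[
\Big\Vert V^\star-\frac{\rho^\star}{1-\gamma}\one\Big\Vert_\infty\le H
\qquad\text{and}\qquad
\rho^\pi\ge(1-\gamma)\Big(\min_sV^\pi(s)\Big)\one .
\]
\end{lem}
\begin{proof}
Shift $h^\star$ so that its entries lie in $[0,H]$, and let $W=\frac{\rho^\star}{1-\gamma}\one+h^\star$. Since $\gamma P_{sa}h^\star\le P_{sa}h^\star$, equation~\eqref{eq:acoe} gives $\T W\le W$, and iterating $\T$ gives $V^\star\le W$. Shifting $h^\star$ into $[-H,0]$ instead reverses these inequalities. This proves the first claim. The second follows from $\rho^\pi=P_\pi^\infty(I-\gamma P_\pi)V^\pi=(1-\gamma)P_\pi^\infty V^\pi$.
\end{proof}

The next two lemmas deal with the dependence between $\Vhat$ and the samples.

\begin{lem}\label{lem:order}
Consider two discounted MDPs that differ only in the transition row of one state-action pair, which is $p$ in the first and $q$ in the second. Let $V_p$ and $V_q$ be their optimal value functions. If $pV_p\ge qV_q$, then
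\[
V_p-(pV_p)\one\le V_q-(qV_q)\one .
\]
\end{lem}
\begin{proof}
Let $d=pV_p-qV_q\ge0$ and $m=\max_s(V_p(s)-V_q(s))$. The claim is that $m\le d$. Subtract the two Bellman equations, using $\max_ax_a-\max_ay_a\le\max_a(x_a-y_a)$. The modified row contributes $\gamma d$ and every other row contributes at most $\gamma m$, so $m\le\gamma\max\{m,d\}$. If $m>d$, this gives $0<m\le\gamma m$, which is impossible.
\end{proof}

\begin{lem}\label{lem:chernoff}
For every pair $(s,a)$, every $\lambda\in\R$ and every $\eta>0$, with probability at least $1-e^{-n\eta}$,
\[
\lambda\Phat_{sa}\Vhat\le\eta+\log\big(P_{sa}e^{\lambda\Vhat}\big).
\]
\end{lem}
\begin{proof}
Condition on $\rpert$ and on the samples of all other pairs. For each of the finitely many possible values $p$ of $\Phat_{sa}$, let $V_p$ be the resulting value of $\Vhat$, and put
\[
f_p=\lambda\big(V_p-(pV_p)\one\big).
\]
Under the conditioning, the family $(f_p)$ is deterministic. We have $pf_p=0$, and by Lemma~\ref{lem:order} any two members of the family are comparable entrywise, whatever the sign of $\lambda$.

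Call $p$ \emph{bad} if $P_{sa}e^{f_p}<e^{-\eta}$. The claimed inequality fails exactly when $\Phat_{sa}$ is bad, so we may assume that a bad value exists. A finite totally ordered set has a largest element, so we can fix a bad $q$ with $f_q\ge f_p$ for all bad $p$. Every bad $p$ then satisfies $pf_q\ge pf_p=0$. Since $q$ does not depend on the samples at $(s,a)$, Markov's inequality gives
\[
\Pr\big(\Phat_{sa}\text{ is bad}\big)
\le\Pr\Big(\sum_{i=1}^nf_q(S^i_{sa})\ge0\Big)
\le\E\prod_{i=1}^ne^{f_q(S^i_{sa})}
=\big(P_{sa}e^{f_q}\big)^n<e^{-n\eta}.\qedhere
\]
\end{proof}

The last lemma is deterministic and takes the place of the variance analysis.

\begin{lem}\label{lem:compare}
Let $\pi$ be a policy, let $V\in[0,\frac{2}{1-\gamma}]^{\S}$, and let $|\lambda|\le\frac{1-\gamma}{4}$ and $\alpha\ge0$. If
\begin{equation}
\lambda V\le\lambda r_\pi+\alpha\one+\gamma\log\big(P_\pi e^{\lambda V}\big), \label{eq:hyp}
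\end{equation}
then
\[
\lambda(V-V^\pi)\le\frac{2\alpha+4\lambda^2\spannorm{V}}{1-\gamma}\,\one .
\]
\end{lem}
\begin{proof}
Let $c$ be the value of $V$ at a state where $\lambda V$ is smallest, and put
\[
w=\lambda(V-c\one),\qquad g=\lambda\big(r_\pi-(1-\gamma)c\one\big),\qquad u=e^w-\one .
\]
Then $\infnorm{g}\le2|\lambda|$, $w\ge0$ and $\infnorm{w}=|\lambda|\spannorm{V}\le\frac12$. Since $x\le e^x-1\le2x$ on $[0,\frac12]$, we have $u\ge w$ and $\infnorm{u}\le2|\lambda|\spannorm{V}\le1$.

Hypothesis~\eqref{eq:hyp} reads $w-g-\alpha\one\le\gamma\log(\one+P_\pi u)$. Exponentiate it, and use $1-x\le e^{-x}$ on the left and Bernoulli's inequality $(1+x)^\gamma\le1+\gamma x$ on the right:
\[
(\one+u)(\one-g-\alpha\one)\le e^{w-g-\alpha\one}\le(\one+P_\pi u)^\gamma\le\one+\gamma P_\pi u .
\]
Rearranging,
\[
(I-\gamma P_\pi)u\le g+\alpha(\one+u)+ug\le g+\big(2\alpha+4\lambda^2\spannorm{V}\big)\one .
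\]
Now apply the nonnegative matrix $(I-\gamma P_\pi)^{-1}$, which sends $g$ to $\lambda(V^\pi-c\one)$. This gives
\[
\lambda(V-c\one)=w\le u\le\lambda(V^\pi-c\one)+\frac{2\alpha+4\lambda^2\spannorm{V}}{1-\gamma}\,\one.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:disc} and~\ref{thm:avg}}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Set
\[
\lambda=\frac{(1-\gamma)\varepsilon}{72H},\qquad\eta=\frac{(1-\gamma)^2\varepsilon^2}{864H},
\]
so that $e^{-n\eta}\le\frac{\delta}{2SA}$. By a union bound, with probability at least $1-\delta$ the inequality of Lemma~\ref{lem:chernoff} holds at all pairs $(s,a)$, for both $\lambda$ and $-\lambda$. We work on this event. Averaging over actions and using the concavity of the logarithm, we get
\begin{equation}
\pm\lambda\Phat_\pi\Vhat\le\eta\one+\log\big(P_\pi e^{\pm\lambda\Vhat}\big)\qquad\text{for all policies }\pi. \label{eq:event}
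\end{equation}
Since $r\le\rpert\le r+\xi$, the Bellman equation of the empirical MDP gives
\begin{equation}
\Vhat\le r_{\pihat}+\xi\one+\gamma\Phat_{\pihat}\Vhat
\qquad\text{and}\qquad
\Vhat\ge r_{\pistar}+\gamma\Phat_{\pistar}\Vhat. \label{eq:bellman}
\end{equation}
Multiply the first inequality by $\lambda$ and the second by $-\lambda$, and insert~\eqref{eq:event}. We find that $V=\Vhat$ satisfies~\eqref{eq:hyp} with the parameters $(\pi,\lambda,\alpha)$ equal to $(\pihat,\lambda,\eta+\lambda\xi)$, and also to $(\pistar,-\lambda,\eta)$. The other hypotheses of Lemma~\ref{lem:compare} hold because $\varepsilon\le H$ and $0\le\rpert\le1+\xi\le2$. Define
\[
E=\frac{2\eta+4\lambda^2\spannorm{\Vhat}}{\lambda(1-\gamma)}=\frac{\varepsilon}{6}+\frac{\varepsilon}{18H}\spannorm{\Vhat}.
\]
As $\frac{2\xi}{1-\gamma}=\frac\varepsilon3$, the two applications of Lemma~\ref{lem:compare} yield
\begin{equation}
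V^\star-E\one\le\Vhat\le V^{\pihat}+\Big(E+\frac\varepsilon3\Big)\one\le V^\star+\Big(E+\frac\varepsilon3\Big)\one. \label{eq:sandwich}
\end{equation}
By Lemma~\ref{lem:reduction}, $\spannorm{V^\star}\le2H$. So~\eqref{eq:sandwich} and $\varepsilon\le H$ imply
\[
\spannorm{\Vhat}\le2H+2E+\frac\varepsilon3\le\frac83H+\frac19\spannorm{\Vhat}.
\]
Hence $\spannorm{\Vhat}\le3H$ and $E\le\frac\varepsilon3$. Now~\eqref{eq:sandwich} gives $0\le V^\star-V^{\pihat}\le(2E+\frac\varepsilon3)\one\le\varepsilon\one$.
\end{proof}

The policy $\pihat$ entered only through the first inequality in~\eqref{eq:bellman}. When $Z=0$, that inequality holds for every policy whose value in the empirical MDP is at least $\Vhat-\xi\one$. The same proof therefore covers approximate planning.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
We have $\frac{1}{1-\gbar}=\frac{12H}{\varepsilon}\ge H$ and $864\frac{H}{(1-\gbar)^2H^2}=C\frac{H}{\varepsilon^2}$. So Theorem~\ref{thm:disc} applies with discount factor $\gbar$ and accuracy $H$. Together with the first part of Lemma~\ref{lem:reduction}, it shows that with probability at least $1-\delta$,
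\[
V^{\pihat}\ge V^\star-H\one\ge\Big(\frac{\rho^\star}{1-\gbar}-2H\Big)\one .
\]
The second part of Lemma~\ref{lem:reduction} then gives $\rho^{\pihat}(s)\ge\rho^\star-2(1-\gbar)H=\rho^\star-\frac\varepsilon6$ for every $s$.
\end{proof}

\section{Conclusion}

The optimal span-based sample complexity of empirical planning follows from two elementary facts. The centered value functions obtained by varying one transition row are totally ordered, so Chernoff's bound applies to the empirical value function as if it were fixed. The exponential of that value function then nearly satisfies a linear Bellman inequality in the true MDP, with an error linear in the span. The same argument gives the minimax rate for general discounted MDPs. It relies on the independence of the rows, and we leave open whether it adapts to data collected along a single trajectory.

\end{document}
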